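\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\bfx}{\boldsymbol x}
\newcommand{\bfy}{\boldsymbol y}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\del}{\operatorname{del}}

\begin{document}
\title{On Reducing the VC-Dimension of Binary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many codewords must be removed from a binary code in order to lower its VC-dimension. For fixed $0<R<1$, let $d^*(R)<R$ solve $h(d)-\frac12h(2d)=R$, where $h$ is the binary entropy function. Every length-$n$ code of rate $R$ can be brought to VC-dimension at most $d^*(R)n+O(\sqrt{n\log n})$ by removing at most a $1/n$ fraction of its words, and random codes show that $d^*(R)$ is best possible. For fixed $d^*(R)\le d<R$, we determine up to a polynomial factor the worst-case number of removals needed to reach VC-dimension $dn$. As a consequence, asymptotically optimal codes need not have nearly maximal VC-dimension. We also give a lower bound on the rate of codes with VC-dimension $dn$ and minimum distance $\delta n$. It strictly exceeds both lower bounds of Hu, Weinberger and Shayevitz whenever $0<d,\delta<\frac12$ and $d+\frac\delta2<\frac12$.
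\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a binary code $\cC\subseteq\{0,1\}^n$ of rate $R=\frac1n\log|\cC|$, where logarithms are to base $2$. A coordinate set $J$ is \emph{shattered} if each of the $2^{|J|}$ possible patterns appears on $J$ in some codeword, and the \emph{VC-dimension} of $\cC$ is the size of its largest shattered set. In coding terms, this is the largest number of message bits that can be encoded systematically into $\cC$. It is at most $Rn$, with equality for linear codes. By the Sauer--Shelah lemma~\cite{Sauer,Shelah} it is at least $h^{-1}(R)n$, where $h$ is the binary entropy function and $h^{-1}$ takes values in $[0,\frac12]$.

Hu, Weinberger and Shayevitz~\cite{HWS} introduced the quantity $C(d,\delta)$, the supremum of the rates attained by arbitrarily long codes with VC-dimension at most $dn$ and minimum distance at least $\delta n$. They were motivated in part by error detection in the presence of erasures. They also offered a heuristic, supported by random linear codes and Hamming balls: at a given rate, a code that is best for one of the two parameters should be about the worst for the other.

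This suggests the following question. \emph{If we are handed a code, chosen for its distance or for any other reason, how many codewords must we give up to lower its VC-dimension?} Passing to a subcode does not harm the minimum distance, the maximal error probability, the list size or the decoder. Hence any reduction that costs a vanishing fraction of the codewords is essentially free. We show that every code of fixed rate $0<R<1$ admits a free reduction that is linear in $n$, and we find exactly how much can be guaranteed.

To formulate the problem asymptotically, let $\del(\cC,d)$ be the least number of codewords whose removal from $\cC$ leaves VC-dimension at most $dn$. For $0<R<1$, define $d^*(R)\in(0,\frac12)$ as the solution of
\begin{equation}\label{eq:dstar}
h(d)-\tfrac12h(2d)=R .
\end{equation}
The left side grows from $0$ to $1$ with derivative $\log\frac{2-2d}{1-2d}>1$, so the solution is unique and $d^*(R)<R$. For $0<d<R<1$, put
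\begin{equation}\label{eq:Phi}
w(R,d):=d+(1-d)\,h^{-1}\Big(\frac{1-R}{1-d}\Big),\qquad
\Phi(R,d):=R-1+h(w(R,d)).
\end{equation}
We will see that $\Phi(R,d)<R$ except at $d=d^*(R)$. For $d\ge d^*(R)$, we prove that the maximum of $\del(\cC,d)$ over all codes of rate $R$ is $2^{n\Phi(R,d)+O(\log n)}$. For $d\le d^*(R)$, the same expression gives the number of words that can be \emph{kept} in a random code. Thus $d^*(R)$ is the threshold for a reduction without loss of rate.

We are not aware of earlier work on this question. Avgustinovich and Solov'eva~\cite{AS} constructed nonsystematic perfect codes, which are optimal codes of VC-dimension at most $\log|\cC|-1$. The size of codes with given distance and VC-dimension is studied in~\cite{Haussler,GKM,HWS}, and the number of codes meeting the Sauer--Shelah bound in~\cite{BMW}. Our proofs borrow several known ideas. Intersecting a code with a random ball is the first step of the Bassalygo--Elias bound~\cite{Bassalygo}. Our converse has the form of the container method~\cite{BMS,ST}, although it needs no container theorem. Sparse random set systems were used to control the VC-dimension by Koml\'os, Pach and Woeginger~\cite{KPW}.

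Section~\ref{sec:upper} bounds $\del(\cC,d)$ from above for every code, and Section~\ref{sec:lower} gives the matching bounds for random codes. Section~\ref{sec:rate} returns to $C(d,\delta)$. There we find a region in which the VC-dimension constraint costs nothing, and improve the two lower bounds of~\cite{HWS}.

\section{Upper Bounds}\label{sec:upper}
We begin with some notation. Write $V(m,t):=\sum_{i\le t}\binom mi$, so the Sauer--Shelah lemma says that a length-$n$ code shattering no set of size $W$ has at most $V(n,W-1)$ words. For $a,b\ge0$ let
\[
\psi(a,b):=(a+b)\,h\Big(\frac a{a+b}\Big)=\int_0^a\log\Big(1+\frac bs\Big)\,ds .
\]
This function is symmetric, and strictly increasing in each argument when the other is positive. For integers $D\le W\le n$ we will repeatedly meet the ratio
\begin{equation}\label{eq:tau}
\tau:=\binom nD\Big/\binom WD=\binom nW\Big/\binom{n-D}{W-D},
\end{equation}
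whose exponent for $D=dn$ and $W=wn$ is
\begin{equation}\label{eq:T}
T(d,w):=h(d)-\psi(d,w-d)=h(w)-\psi(w-d,1-w).
\end{equation}
In these terms, \eqref{eq:dstar} reads $T(d,\frac12)=R$, and $w(R,d)$ is the unique solution of
\begin{equation}\label{eq:w}
\psi(w-d,1-w)=1-R,\qquad d<w<\tfrac{1+d}2 .
\end{equation}

\begin{fact}\label{fact:Phi}
Let $0<d<R<1$. Then $w(R,d)-\frac12$ has the same sign as $d-d^*(R)$, and
\[
0<\Phi(R,d)\le R-2\,(d-d^*(R))^2 .
\]
\end{fact}
\begin{proof}
Write $w=w(R,d)$. By \eqref{eq:T} and \eqref{eq:w},
\[
\Phi(R,d)=T(d,w)=\psi(d,1-d)-\psi(d,w-d)>0 .
\]
The function $\psi(u,1-d-u)$ increases in $u$ for $0<u<\frac{1-d}2$ and decreases in $d$. Hence $w-d$ increases with $d$. Also $w=\frac12$ when $d=d^*(R)$. So $w-\frac12$ has the sign of $d-d^*(R)$ and is at least as large in absolute value. It remains to use $1-h(w)\ge2(w-\frac12)^2$.
\end{proof}

In the asymptotic statements of this section and the next, a code of rate $R$ has $M=\lfloor2^{Rn}\rfloor$ words, $w=w(R,d)$, and $n$ is sufficiently large. The pair $(R,d)$ may vary with $n$ inside a fixed compact subset of $\{0<d<R<1\}$. Implied constants depend only on that subset.

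\begin{fact}\label{fact:radii}
Let $D$ be an integer with $|D-dn|\le2\log n$. There are integers $W_-$ and $W_+$, both equal to $wn+O(\log n)$, such that
\[
M\,V(n-D,W_--D)\le2^{n-2},\qquad M\binom{n-D}{W_+-D}\ge20n^2\,2^n .
\]
\end{fact}
\begin{proof}
Let $W=wn+s$ be an integer with $|s|\le\sqrt n$. Stirling's formula, a Taylor expansion and \eqref{eq:w} give
\[
\log\binom{n-D}{W-D}=(1-R)n+s\log\frac{1-w}{w-d}+O(\log n).
\]
The same estimate holds for $\log V(n-D,W-D)$, because $W-D\le(n-D)/2$. Since $w<\frac{1+d}2$, the coefficient of $s$ is bounded below by a positive constant. Take $s=\pm c\log n+O(1)$ with a large constant $c$.
\end{proof}

A Hamming ball of radius $W$ has VC-dimension $W$. Its intersection with a code, however, is so sparse that it typically fails to shatter much smaller sets. One random ball need not handle all these sets, so we use $n$ independent balls.

\begin{lemma}\label{lem:balls}
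Let $\cC$ be any length-$n$ code with $M$ words, and let $1\le D\le W\le n$ satisfy $M\,V(n-D,W-D)\le2^{n-2}$. Then one can remove at most
\[
2nM\,2^{-n}\sum_{i>W}\binom ni
\]
codewords so that the remaining code shatters no set of size $D$.
\end{lemma}
\begin{proof}
Draw $\bfy_1,\dots,\bfy_n$ independently and uniformly from $\{0,1\}^n$, and let
\[
\cC':=\{\bfx\in\cC:\ \dist(\bfx,\bfy_j)\le W\text{ for all }j\}.
\]
The expectation of $|\cC\setminus\cC'|$ is at most half the stated bound, so that bound is exceeded with probability at most $\frac12$.

Let $J$ be a set of $D$ coordinates. Say that $\bfy_j$ \emph{blocks} $J$ if no codeword within distance $W$ of $\bfy_j$ differs from $\bfy_j$ in every coordinate of $J$. In that case the pattern complementary to $\bfy_j$ on $J$ does not appear in $\cC'$, and $\cC'$ does not shatter $J$.

For a fixed $\bfx$ the word $\bfx\oplus\bfy_j$ is uniform. It is therefore all ones on $J$ and of weight at most $W$ with probability $2^{-n}V(n-D,W-D)$. Summing over $\bfx\in\cC$, we see that $\bfy_j$ fails to block $J$ with probability at most $\frac14$. By independence, the probability that some $J$ is blocked by none of the $\bfy_j$ is at most $\binom nD4^{-n}<\frac12$. Thus both requirements hold with positive probability.
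\end{proof}

\begin{theorem}\label{thm:upper}
If $d^*(R)\le d<R$, then every code $\cC$ of rate $R$ satisfies
\[
\del(\cC,d)\le2^{n\Phi(R,d)+O(\log n)} .
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:balls} with $D=\lfloor dn\rfloor+1$ and with $W=W_-$ from Fact~\ref{fact:radii}. By Fact~\ref{fact:Phi} we have $w\ge\frac12$, so
\[
\sum_{i>W}\binom ni\le2^{nh(\max\{W/n,1/2\})}=2^{nh(w)+O(\log n)} .
\]
Multiplying by $2nM2^{-n}$ gives the claim.
\end{proof}

\begin{corollary}\label{cor:upper}
Fix $0<R<1$. Every code $\cC$ of rate $R$ has a subcode with at least $(1-\frac1n)|\cC|$ words and VC-dimension at most $d^*(R)n+O(\sqrt{n\log n})$.
\end{corollary}
\begin{proof}
Take $d=d^*(R)+c\sqrt{(\log n)/n}$. By Theorem~\ref{thm:upper} and Fact~\ref{fact:Phi}, the removed fraction is at most $n^{-2c^2+O(1)}$. This is at most $1/n$ for a large constant $c$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
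By a \emph{random code} we mean a uniformly chosen $M$-element subset of $\{0,1\}^n$. We must show that no way of removing words from it does substantially better than Lemma~\ref{lem:balls}, even one tailored to the code. The argument has three steps.
\begin{enumerate}[(i)]
\item Describe a code of small VC-dimension only partially, by listing one missing pattern on each of a few coordinate sets.
\item Use the Sauer--Shelah lemma to bound the number of words that avoid all the listed patterns.
\item Take a union bound over the possible lists.
\end{enumerate}

\subsection{Containers}
For step (i) we use a Tur\'an system, obtained by the standard random choice (see, e.g.,~\cite{ES}).

\begin{lemma}\label{lem:containers}
Let $1\le D\le W\le n$ and let $\tau$ be as in \eqref{eq:tau}. There is a family of at most $2^{2n^2\tau}$ subsets of $\{0,1\}^n$, each of size at most $V(n,W-1)$, such that every code shattering no set of size $D$ lies in one of them.
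\end{lemma}
\begin{proof}
Choose $\lceil n\tau\rceil$ coordinate sets of size $D$ independently and uniformly. A fixed set of size $W$ contains none of them with probability at most $(1-1/\tau)^{n\tau}\le e^{-n}$. As $\binom nWe^{-n}<1$, there is a collection $\cT$ of at most $2n\tau$ sets of size $D$ such that every set of size $W$ contains a member of $\cT$.

For each list $\sigma=(\sigma_J)_{J\in\cT}$ of patterns $\sigma_J\in\{0,1\}^J$, put
\[
K_\sigma:=\{\bfx\in\{0,1\}^n:\ \bfx|_J\ne\sigma_J\text{ for all }J\in\cT\}.
\]
There are $2^{D|\cT|}\le2^{2n^2\tau}$ lists. A code shattering no set of size $D$ misses a pattern on each $J\in\cT$, so it lies in some $K_\sigma$. Finally, $K_\sigma$ shatters no member of $\cT$, and hence no set of size $W$. The Sauer--Shelah lemma gives $|K_\sigma|\le V(n,W-1)$.
\end{proof}

\subsection{Random Codes}
We use the Chernoff bounds for a hypergeometric variable $X$ with mean $\mu$ \cite[Theorems 2.1 and 2.10]{JLR}: each of the events $X\ge2\mu$ and $X\le\mu/2$ has probability at most $e^{-\mu/8}$.

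\begin{lemma}\label{lem:random}
Let $1\le D\le W\le n$ satisfy $M\binom{n-D}{W-D}\ge20n^22^n$, and let $\cC$ be a random code with $M$ words. With probability at least $1-2e^{-n^2}$, every subcode $\cC'$ that shatters no set of size $D$ satisfies
\[
|\cC\setminus\cC'|\ge\frac12M2^{-n}\binom nW
\qquad\text{and}\qquad
|\cC'|\le2M2^{-n}V(n,W).
\]
\end{lemma}
\begin{proof}
Let $\mu=M2^{-n}\binom nW$. By \eqref{eq:tau}, the hypothesis says that $\mu\ge20n^2\tau$. For each set $K$ in the family of Lemma~\ref{lem:containers}, fix a set $A_K$ of exactly $\binom nW$ words disjoint from $K$, and a set $B_K\supseteq K$ of exactly $V(n,W)$ words. Both exist because $|K|\le V(n,W-1)$.

The variables $|\cC\cap A_K|$ and $|\cC\cap B_K|$ are hypergeometric with means at least $\mu$. The probability that, for some $K$, the first is below half its mean or the second is above twice its mean is at most
\[
2\cdot2^{2n^2\tau}e^{-20n^2\tau/8}\le2e^{-n^2}.
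\]
Suppose this does not happen, and choose $K\supseteq\cC'$. The claims follow from $\cC\setminus\cC'\supseteq\cC\cap A_K$ and $\cC'\subseteq\cC\cap B_K$.
\end{proof}

When $d<d^*(R)$ the radius $wn$ is less than $n/2$, and we cannot afford to intersect many balls. For a random code a single sphere is enough. We state this in a form that will also be used in Section~\ref{sec:rate}.

\begin{lemma}\label{lem:sphere}
Let $1\le D\le W\le n$, and let $S\subseteq\{0,1\}^n$ contain all words of weight $W$. Let $\cC$ be a uniformly chosen $M$-element subset of $S$, where $M\binom{n-D}{W-D}\le|S|$. With probability at least $1-2^n/n!$, the codewords of weight $W$ form a code of VC-dimension less than $D+\log n$.
\end{lemma}
\begin{proof}
Given a set $J$ of $D$ coordinates, there are $b=\binom{n-D}{W-D}$ words of weight $W$ that are all ones on $J$. The probability that $\cC$ contains at least $n$ of them is at most $\binom bn(M/|S|)^n\le1/n!$. Suppose this happens for no $J$. If the codewords of weight $W$ shatter a set of size $D+s$ with $s\ge0$, then at least $2^s$ of them are all ones on its first $D$ coordinates. Hence $2^s<n$.
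\end{proof}

We can now show that Theorem~\ref{thm:upper} is tight, and describe the other side of the threshold.

\begin{theorem}\label{thm:lower}
Let $0<d<R<1$ and let $\cC$ be a random code of rate $R$. The following hold with probability tending to $1$.
\begin{enumerate}[(a)]
\item If $d\ge d^*(R)$, then $\del(\cC,d)=2^{n\Phi(R,d)+O(\log n)}$.
\item If $d\le d^*(R)$, then the largest subcode of $\cC$ with VC-dimension at most $dn$ has $2^{n\Phi(R,d)+O(\log n)}$ words.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:random} with $D=\lfloor dn\rfloor+1$ and with $W=W_+$ from Fact~\ref{fact:radii}. Since $\binom n{W_+}=2^{nh(w)+O(\log n)}$, its first inequality and Theorem~\ref{thm:upper} give (a). If $d\le d^*(R)$, then $w\le\frac12$ and $V(n,W_+)=2^{nh(w)+O(\log n)}$, so its second inequality gives the upper bound in (b).

For the lower bound in (b), take $D=\lfloor dn-\log n\rfloor$ and the corresponding $W_-$. By Lemma~\ref{lem:sphere} with $S=\{0,1\}^n$, the codewords of weight $W_-$ have VC-dimension at most $dn$ with probability tending to $1$. Their number is hypergeometric with mean $2^{n\Phi(R,d)+O(\log n)}$. As $\Phi(R,d)>0$, it exceeds half its mean with probability tending to $1$.
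\end{proof}

\begin{corollary}\label{cor:lower}
Fix $0<R<1$ and let $\cC$ be a random code of rate $R$. With probability tending to $1$, every subcode with at least $|\cC|/n$ words has VC-dimension at least $d^*(R)n-O(\sqrt{n\log n})$.
\end{corollary}
\begin{proof}
Take $d=d^*(R)-c\sqrt{(\log n)/n}$. By Theorem~\ref{thm:lower}(b) and Fact~\ref{fact:Phi}, a subcode of VC-dimension at most $dn$ has at most $n^{-2c^2+O(1)}|\cC|$ words. This is less than $|\cC|/n$ for a large constant $c$.
\end{proof}

\begin{remark}
The threshold remains sharp among codes approaching the Gilbert--Varshamov (GV) bound. If $0<\delta<\frac12$ and $R<1-h(\delta)$, the expected number of words of a random code that lie within distance $\delta n$ of another codeword is at most $M^22^{-n}V(n,\delta n)=o(M)$. Removing them leaves a code of minimum distance at least $\delta n$, and its subcodes are subcodes of the random code.
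\end{remark}

\section{Bounds on the Rate}\label{sec:rate}
We now consider $C(d,\delta)$ for fixed $0<d,\delta<\frac12$.

\subsection{Optimal Codes}
Let $R(\delta)\in(0,1)$ be the supremum of the rates attained by arbitrarily long codes of minimum distance at least $\delta n$. Clearly $C(d,\delta)\le R(\delta)$, with equality for $d\ge R(\delta)$. Because Corollary~\ref{cor:upper} applies to every code, we can enlarge the region of equality without knowing $R(\delta)$.

\begin{theorem}\label{thm:optimal}
We have $C(d,\delta)\ge\min\{R(\delta),\,h(d)-\frac12h(2d)\}$. In particular,
\[
C(d,\delta)=R(\delta)\qquad\text{whenever}\qquad d\ge d^*(R(\delta)).
\]
\end{theorem}
\begin{proof}
Let $R>0$ be less than the minimum, so that $d^*(R)<d$. There are arbitrarily long codes with $\lfloor2^{Rn}\rfloor$ words and minimum distance at least $\delta n$. For large $n$, Corollary~\ref{cor:upper} gives subcodes of rate $R-o(1)$ and VC-dimension at most $dn$. Hence $C(d,\delta)\ge R$.
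\end{proof}

\subsection{Constant Weight Codes}
For smaller $d$ it pays to lower the weight of the codewords. From now on $w\in(0,\frac12]$ is a free parameter and $t=\delta/2$. The GV exponent for codes of constant weight $wn$ is
\[
G(w,\delta):=
\begin{cases}
h(w)-\psi(t,w-t)-\psi(t,1-w-t)&\text{if }t<w(1-w),\\
0&\text{otherwise.}
\end{cases}
\]
Theorem 2 of~\cite{HWS} states that $C(d,\delta)\ge G(\min\{d+t,\frac12\},\delta)$. There the VC-dimension is controlled through the minimum distance. Controlling it through Lemma~\ref{lem:sphere} permits a larger weight.

\begin{theorem}\label{thm:cw}
We have
\[
C(d,\delta)\ge L(d,\delta):=\max_{d\le w\le1/2}\min\Big\{G(w,\delta),\ h(d)-w\,h\Big(\frac dw\Big)\Big\}.
\]
If $d+\frac\delta2<\frac12$, then $L(d,\delta)>G(d+\frac\delta2,\delta)$.
\end{theorem}
\begin{proof}
The second term in the minimum is $T(d,w)$. Fix $w$ and $R$ with $0<R<\min\{G(w,\delta),T(d,w)\}$. Let $W=\lfloor wn\rfloor$ and $D=\lfloor dn-\log n\rfloor$, let $S$ be the set of words of weight $W$, and let $\cC$ be a uniformly chosen subset of $S$ with $M=2\lceil2^{Rn}\rceil$ words. For large $n$ we have $M\le\tau=2^{nT(d,w)+o(n)}$. By \eqref{eq:tau} and Lemma~\ref{lem:sphere}, the code $\cC$ has VC-dimension at most $dn$ with probability tending to $1$.

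The fraction of $S$ at distance less than $\delta n$ from a given word of $S$ is
\[
\binom nW^{-1}\sum_{i<tn}\binom Wi\binom{n-W}i=2^{-nG(w,\delta)+o(n)} .
\]
So the expected number of codewords that are this close to another codeword is $o(M)$. With probability tending to $1$, removing them leaves at least $2^{Rn}$ words. This proves the bound.

Now let $w=d+t<\frac12$. If $t\ge w(1-w)$, then $G(w,\delta)=0$, whereas the weight $\frac12$ shows that $L(d,\delta)>0$. Suppose then that $t<w(1-w)$, or equivalently $d>w^2$. By \eqref{eq:T},
\begin{align*}
T(d,w)-G(w,\delta)&=\psi(t,d)+\psi(t,1-w-t)-\psi(t,1-w)\\
&=\int_0^t\log\frac{(s+d)(s+1-w-t)}{s(s+1-w)}\,ds .
\end{align*}
The numerator minus the denominator is $d(s+1-w-t)-st$, an affine function of $s$. It is positive at $s=0$, and also at $s=t$ because $t^2<w^2(1-w)^2<d(1-w)$. Hence $T(d,w)>G(w,\delta)$. Moreover,
\[
\frac{\partial G}{\partial w}=\log\frac{(1-w)^2(w-t)}{w^2(1-w-t)}>0,
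\]
since here the numerator exceeds the denominator by $(1-2w)(w(1-w)-t)$. A slightly larger weight therefore makes both terms of the minimum exceed $G(d+t,\delta)$.
\end{proof}

A particular choice of weight gives a weaker bound in closed form.

\begin{corollary}\label{cor:closed}
$L(d,\delta)\ge h(\min\{d+\delta,\frac12\})-h(\delta)$.
\end{corollary}
\begin{proof}
Take $w=\min\{d+\delta,\frac12\}$, so that $t<w/2\le w(1-w)$. Concavity of $h$ gives $\psi(t,w-t)+\psi(t,1-w-t)\le h(\delta)$. Monotonicity of $\psi$ gives $\psi(w-d,1-w)\le h(w-d)\le h(\delta)$. Thus $G(w,\delta)$ and $T(d,w)$ are both at least $h(w)-h(\delta)$.
\end{proof}

In particular, when $d+\frac\delta2\ge\frac12$ our bound matches the value $1-h(\delta)$ given by~\cite[Theorem 2]{HWS}.

\subsection{Comparison with the Markov Type Bound}
The second lower bound of Hu, Weinberger and Shayevitz~\cite[Theorems 3 and 4]{HWS} is
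\[
C(d,\delta)\ge R_{MA}(d,\delta):=\sup_{0\le p\le d}\{2h(p)-\cG(p,\delta)\}.
\]
Here $\cG(p,\delta)$ is the supremum of the entropy rates of stationary Markov chains $(X_i,X_i')$ on $\{0,1\}^2$ with
\[
\Pr\{X_i\ne X_{i+1}\}=\Pr\{X_i'\ne X_{i+1}'\}=p,\qquad\Pr\{X_i\ne X_i'\}<\delta .
\]
For some parameters this is better than their constant weight bound. We show that it is always below the bound of Corollary~\ref{cor:closed}. Write $a*b:=a+b-2ab$.

\begin{theorem}\label{thm:markov}
For all $0<d,\delta<\frac12$,
\[
R_{MA}(d,\delta)\le h(d*\delta)-h(\delta)<L(d,\delta).
\]
\end{theorem}
\begin{proof}
Fix $p\le d$ and $0<\gamma<\delta$. Let $A$ and $Z$ be independent Bernoulli variables with means $p$ and $\gamma$, and let $(A',Z')$ be a conditionally independent copy of $(A,Z)$ given $A\oplus Z$. Then $Z'=Z\oplus A\oplus A'$, so
\[
H(A,A',Z)=H(A,Z,A',Z')=2h(p)+2h(\gamma)-h(p*\gamma).
\]
Let $X$ be a uniform bit independent of all these variables, and consider the transition
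\[
(X,\ X\oplus Z)\ \longrightarrow\ (X\oplus A,\ X\oplus Z\oplus A').
\]
In the new state, the first bit is uniform and independent of the XOR of the two bits, which is $Z'$. The two states thus have the same distribution, and their joint distribution defines a stationary Markov chain. Each component switches with probability $p$, and the components differ with probability $\gamma$. Therefore
\[
\cG(p,\delta)\ge H(A,A'\mid Z)=2h(p)+h(\gamma)-h(p*\gamma).
\]
Letting $\gamma\to\delta$ and using $p*\delta\le d*\delta<\frac12$ proves the first inequality. The second follows from Corollary~\ref{cor:closed}, since $d*\delta<\min\{d+\delta,\frac12\}$.
\end{proof}

\section{Examples}
\begin{example}
A linear code of rate $\frac12$ has VC-dimension $0.5n$. Since $d^*(\frac12)\approx0.3531$, removing an exponentially small fraction of the words of any long code of this rate brings its VC-dimension below $0.354n$. To reach $0.45n$, the worst-case number of removals is about $2^{0.452n}$. As $d\to\frac12$ the exponent $\Phi(\frac12,d)$ decreases to $h(\frac14)-\frac12\approx0.311$. So for a random code even the smallest linear reduction requires exponentially many removals.
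\end{example}

\begin{example}
The linear programming bound $R(\delta)\le h(\frac12-\sqrt{\delta(1-\delta)})$ of~\cite{MRRW} gives $R(\frac14)\le0.355$, while $h(0.28)-\frac12h(0.56)>0.36$. By Theorem~\ref{thm:optimal}, $C(d,\frac14)=R(\frac14)$ for all $d\ge0.28$.
\end{example}

\begin{example}
At $d=\frac1{16}$ and $\delta=0.1927$ the two lower bounds of~\cite{HWS} both give $0.046$, and a refinement there gives $0.0461$. Corollary~\ref{cor:closed} gives $0.112$, and Theorem~\ref{thm:cw} with $w=0.236$ gives $C(d,\delta)\ge0.140$. For comparison, the upper bound of~\cite[Lemma 3]{HWS} is about $0.25$ at this point.
\end{example}

\section{Discussion}
We have seen that maximal VC-dimension is a fragile property. Every code of rate $0<R<1$ loses it after the removal of a vanishing fraction of its words, and the number of removals is governed in the worst case by Hamming balls with random centers.

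Our converse concerns subcodes of random codes, and gives no upper bound on $C(d,\delta)$. In particular, we do not know whether $C(d,\delta)<R(\delta)$ for all $d<d^*(R(\delta))$. Two further questions remain. First, is $d^*(R)$ also the threshold for random \emph{linear} codes? The union bound in Lemma~\ref{lem:random} is over doubly exponentially many lists, and a linear code has too little randomness to support it. Second, below the threshold we have determined the size of the largest subcode only for random codes. The independent repetitions in Lemma~\ref{lem:balls} are too costly in that range, and other codes may be worse.

\end{document}
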